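\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\DeclareMathOperator*{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}_{\rho}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\Ob}{\mathrm{Ob}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\RR}{\mathfrak{R}}
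\newcommand{\fat}{\mathrm{fat}}
\newcommand{\rdim}{\mathrm{rdim}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sub}{\Phi_{m\to n}}

\title{Adaptive and oblivious statistical adversaries\\ are equivalent beyond finite degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanc and Valiant showed that an algorithm that tolerates an oblivious adversary on $n$ samples also tolerates the corresponding adaptive adversary, up to error $\eps$, when it is run on a random subsample of $O(n^4(\ln d)^2/\eps^4)$ points. Here $d$ is the number of ways in which one point can be corrupted. For strong contamination or Wasserstein perturbations of real-valued data, $d$ is infinite.

We remove the hypothesis that $d$ is finite. For every cost function, $\tilde O(n^2\Delta/\eps^2)$ points suffice, where $\Delta$ is a shattering dimension of the adversary's best responses to the algorithm. We always have $\Delta=O(n(\ln d)^2)$, so this contains the earlier theorem. When the algorithm and the cost function use polynomially many arithmetic operations on exact real numbers, $\Delta$ is polynomial even if $d$ is infinite.

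For strong contamination we determine the cost of subsampling up to a constant factor. It is $\Theta(n^2V/\eps^2)$, where $V$ is the VC dimension of the algorithm as a function of one input point. We also prove a converse that covers every transformation. For any binary relation, the algorithms that read their data through that relation can all be protected against adaptivity if and only if the relation has finite VC dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

A robustness guarantee depends on what the adversary is assumed to know. An \emph{oblivious} adversary tampers with the distribution, and the algorithm sees independent draws from the result. An \emph{adaptive} adversary reads the sample and then tampers with the points themselves. The first model goes back to Huber \cite{Hub64} and is easier to analyze. The second is the safer assumption, and is standard in algorithmic robust statistics \cite{DK23}.

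Answering a question of \cite{BLMT22}, Blanc and Valiant \cite{BV25} proved that a guarantee in the first model gives one in the second: draw a larger sample, and run the algorithm on a random part of it. Their sample size grows with the \emph{degree} of the adversary, the number of ways in which it can corrupt a single point. The degree is infinite for an adversary that can replace a point of $\R^k$, move it slightly, or change a real-valued label. One can discretize, as \cite{BV25} suggest, and pay for the number of bits of precision. However, no fixed number of bits is enough for an algorithm that must work at every location and scale, or that tests for exact linear dependence.

The dependence on the degree cannot simply be dropped \cite{BLMT22,BV25,LBK25}. But the counterexamples use points that encode many other points, together with algorithms that decode them. An estimator such as the median does nothing of this kind. We therefore ask:
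\begin{quote}
\textsl{If the adversary has infinitely many ways to corrupt a point, for which algorithms are the two models still equivalent?}
\end{quote}

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:informal}
For every type of corruption, subsampling $n$ points from $\tilde O(n^2\Delta)$ makes the adaptive adversary equivalent to the oblivious one. The parameter $\Delta$ is a shattering dimension of the adversary's best responses to the algorithm. Neither the domain nor the degree needs to be finite.
\end{theorem}

The theorem and its proof have three consequences.
\begin{enumerate}
\item The equivalence holds, with polynomial overhead, for all polynomial-time arithmetic algorithms and cost functions over the reals. There is no assumption on precision, boundedness, continuity, or the data distribution.
\item For finite degree it holds for all algorithms, as in \cite{BV25}, and with a smaller sample.
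\item For strong contamination, the size of the domain is replaced by a VC dimension. The resulting bound for subsampling is optimal in all its parameters. Moreover, any relation of infinite VC dimension yields a decision problem on which the two adversaries are not equivalent at any sample size.
\end{enumerate}

\section{Our Results}

\subsection{The framework}

We work in the framework of \cite{BV25}. A \emph{cost function} is a map $\rho:X\times X\to[0,\infty]$ with $\rho(x,x)=0$ for all $x$. Its \emph{degree} is $\sup_x|\{y:\rho(x,y)<\infty\}|$.

\begin{definition}[The two adversaries]
For $S\in X^m$, let $\cC(S)$ be the set of $S'\in X^m$ with $\sum_a\rho(S_a,S'_a)\le m$. For a distribution $\cD$, let $\cC(\cD)$ be the set of distributions $\mu$ such that some coupling of $\bm x\sim\cD$ and $\bm y\sim\mu$ has $\Ex[\rho(\bm x,\bm y)]\le1$. For $f:X^n\to[0,1]$ and $f':X^m\to[0,1]$, the oblivious and adaptive values are
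\[
\Ob(f,\cD):=\sup_{\mu\in\cC(\cD)}\ \Ex_{\bm z\sim\mu^n}[f(\bm z)],
\qquad
\Ad(f',\cD):=\Ex_{\bS\sim\cD^m}\Big[\sup_{S'\in\cC(\bS)}f'(S')\Big].
\]
\end{definition}

We identify a randomized procedure with output in $\zo$ with its acceptance probability, so the adversary does not see its coins. Algorithms $A:X^n\to Y$ and $A':X^m\to Y$ are \emph{$\eps$-equivalent} if $|\Ob(T\circ A,\cD)-\Ad(T\circ A',\cD)|\le\eps$ for all tests $T:Y\to\zo$ and all $\cD$. The filter $\sub$ draws $n$ of its $m$ inputs uniformly without replacement. We say that \emph{$m_0$ samples suffice} for $f$ if
\begin{equation}\label{eq:goal}
\big|\Ob(f,\cD)-\Ad(f\circ\sub,\cD)\big|\le\eps\qquad\text{for all $\cD$ and all $m\ge m_0$.}
\end{equation}
If this holds for every $f=T\circ A$, then $A$ and $A\circ\sub$ are $\eps$-equivalent. Throughout, $\eps\in(0,1)$.

\begin{fact}[Main theorem of \cite{BV25}]\label{fact:BV}
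If $\rho$ has finite degree $d\ge2$, then $O(n^4(\ln d)^2/\eps^4)$ samples suffice for every $f:X^n\to\zo$.
\end{fact}

\subsection{Our main result: Equivalence without a bound on the degree}

Suppose the adversary holds a clean point $x$, the algorithm's other inputs come from $\mu$, and a unit of budget has price $\lambda$. Our parameter measures how rich the adversary's best payoff can be as a function of $x$. For $z\in X^n$, let $z^{i\to y}$ be $z$ with its $i$th entry replaced by $y$.

\begin{definition}[Responses]\label{def:response}
Fix $f:X^n\to[0,1]$ and $\rho$. For a distribution $\mu$, a function $g:X\to[0,1]$ and $\lambda>0$, set
\[
g_\mu(y):=\Ex_{\bm i\sim\Unif([n]),\ \bm z\sim\mu^n}\big[f(\bm z^{\bm i\to y})\big],
\qquad
g^\lambda(x):=\sup_{y\in X}\{g(y)-\lambda\rho(x,y)\}.
\]
The \emph{response class} at a reference distribution $\cP$ is
\[
\cB(\cP):=\big\{g_\mu^\lambda\ :\ \lambda>0,\ \mu\in\cC(\cE)\text{ for some distribution }\cE\le3\cP\big\},
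\]
where $\cE\le3\cP$ means that $\cE(B)\le3\cP(B)$ for every event $B$.
\end{definition}

Taking $y=x$ shows that responses take values in $[0,1]$. The reference distribution restricts $\mu$ to what the adversary can produce from data resembling $\cP$. For upper bounds one may always ignore this restriction.

Recall that a class $\cH$ \emph{$\gamma$-shatters} $x_1,\dots,x_t$ if there are thresholds $\theta_1,\dots,\theta_t$ such that, for each $\sigma\in\{\pm1\}^t$, some $\phi\in\cH$ has $\sigma_a(\phi(x_a)-\theta_a)\ge\gamma$ for all $a$. The supremum of such $t$ is $\fat_\gamma(\cH)$ \cite{KS94}.

\begin{definition}[Response dimension]
The \emph{response dimension} of $(f,\rho)$ at scale $\alpha>0$ is
\[
\rdim_\alpha(f,\rho):=\max\Big\{1,\ \sup_{\cP}\ \sup_{\gamma\ge\alpha}\ \gamma^2\cdot\fat_\gamma(\cB(\cP))\Big\}.
\]
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $\rho$ be any cost function, of finite or infinite degree, let $f:X^n\to[0,1]$, and let $\Delta:=\rdim_{c\eps/n}(f,\rho)$. Then
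\[
O\Big(\frac{n^2\Delta}{\eps^2}\cdot\ln^3\frac{2n}{\eps}\Big)
\]
samples suffice for $f$.
\end{theorem}

The next result shows that Theorem~\ref{thm:main} implies Fact~\ref{fact:BV} for all values of the parameters, since $\ln^3(2n/\eps)=O(n/\eps)$.

\begin{theorem}[Finite degree is a special case]\label{thm:degree}
If $\rho$ has degree at most $d$, where $d\ge2$, then $\rdim_\alpha(f,\rho)=O(n(\ln d)^2)$ for every $f$ and $\alpha$. Hence $O(n^3(\ln d)^2\ln^3(2n/\eps)/\eps^2)$ samples suffice for every $f$.
\end{theorem}

Our main application is to continuous data. For an integer $\tau\ge1$, a subset of $\R^\ell$ has \emph{complexity} at most $\tau$ if it is a Boolean combination of at most $2^\tau$ conditions $p\ge0$, where each $p$ is a real polynomial of degree at most $2^\tau$. A function $f$ has complexity at most $\tau$ if it is the average of at most $2^\tau$ indicators of such sets. The complexity of $\rho$ is that of the set $\{(x,y,b):\rho(x,y)\le b\}$.

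\begin{theorem}[Equivalence over the reals]\label{thm:real}
Let $X=\R^k$, and let $f:X^n\to[0,1]$ and $\rho$ have complexity at most $\tau$. Then $\poly(n,k,\tau,1/\eps)$ samples suffice for $f$.
\end{theorem}

\begin{remark}[Which algorithms are covered]
Consider a program that takes at most $\tau$ steps, each a coin flip, a comparison, or one of $+,-,\times,\div$ on exact reals. Unrolling it into a tree shows that its acceptance probability has complexity $O(\tau)$ \cite{GJ95}. If such a program $A$ prints a bit string, then a test only relabels the leaves of the tree. Theorem~\ref{thm:real} then gives $\eps$-equivalence in the full sense, for all tests. If $A$ outputs real numbers, the theorem covers the tests that are themselves such programs, for example ``the estimate is within distance $r$ of the true parameter.'' Some restriction on the tests is necessary in that case (Remark~\ref{rem:floor}).
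\end{remark}

For the most common adversaries, an ordinary VC dimension is enough and the logarithmic factor disappears.

\begin{definition}[Slice dimension]
Write $f=\Ex_{\bm\omega}[f_{\bm\omega}]$, where $\bm\omega$ denotes the coins and $f_\omega:X^n\to\zo$. We say that $f$ has \emph{slice dimension} at most $V$ if, for every $\omega$ and $i\in[n]$, the class of \emph{slices} $\{y\mapsto f_\omega(z^{i\to y}):z\in X^n\}$ has VC dimension at most $V$.
\end{definition}

\begin{theorem}[Strong, additive and subtractive contamination]\label{thm:vc}
Let $\rho$ be the cost function of strong, additive or subtractive contamination (Section~\ref{sec:models}), on any domain. If $f$ has slice dimension at most $V$, where $V\ge1$, then $\rdim_\alpha(f,\rho)=O(V)$ for every $\alpha$, and $O(n^2V/\eps^2)$ samples suffice for $f$.
\end{theorem}

In the setting of Theorem~\ref{thm:real} we have $V=O(nk\tau)$ by Fact~\ref{fact:algebra}, which gives $O(n^3k\tau/\eps^2)$ samples for strong contamination. On a finite domain $V\le n\log_2|X|$, which gives $O(n^3\ln|X|/\eps^2)$ samples for all algorithms. This is linear in $\ln|X|$, as is the lower bound of \cite{BV25}, whereas Fact~\ref{fact:BV} is quadratic.

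\subsection{Lower bounds}

Theorem~\ref{thm:vc} is optimal in $n$, $V$ and $\eps$ simultaneously.

\begin{theorem}[Optimality for subsampling]\label{thm:tight}
Let $\rho$ be strong contamination at rate $1/4$. For all integers $n,v\ge20000$ there are a finite domain $X$ and a function $f:X^n\to\zo$ of slice dimension at most $2v$ with the following property. For every $m\ge n$, some distribution $\cD$ has
\[
\Ad(f\circ\sub,\cD)-\Ob(f,\cD)\ \ge\ \frac1{16}\min\Big\{1,\ \frac{n-1}{20}\sqrt{\frac vm}\Big\}.
\]
In particular, $\Omega(n^2v/\eps^2)$ samples are needed for every $\eps<1/16$.
\end{theorem}

This $f$ has response dimension $O(v)$, so Theorem~\ref{thm:main} is also optimal up to its logarithmic factor.

Our second lower bound applies to every transformation, and to every relation of large VC dimension. Let $R:U\times U\to\zo$ be a relation. An algorithm on the domain $X=U^k$ is \emph{$R$-based} if its output is determined by its coins and by the values $R(u,u')$, where $u$ and $u'$ range over the $nk$ coordinates of its input. Its running time is unrestricted. When $R$ is equality these algorithms count collisions, and when $R$ is an order they are the comparison-based algorithms. Let $w(R)$ be the larger of the VC dimensions of $\{R(u,\cdot)\}_u$ and $\{R(\cdot,u)\}_u$.

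\begin{theorem}[VC dimension characterizes the equivalence]\label{thm:char}
There is an absolute constant $n_0$ such that the following hold for every relation $R$ under strong contamination.
\begin{enumerate}
\item At every rate, each $R$-based algorithm $A:(U^k)^n\to Y$ is $\eps$-equivalent to $A\circ\sub$ for some
\[
m=O\big(n^3k\,(nk+w(R)\ln(2nk))/\eps^2\big).
\]
\item At rate $1/20$, there is an $R$-based algorithm $A:(U^2)^{n_0}\to\zo$ that is not $0.4$-equivalent to any algorithm $A'$ using $m$ samples, for any $m$ with $n_0\le m\le w(R)/20000$. The algorithm $A'$ may be randomized and need not be $R$-based.
\end{enumerate}
\end{theorem}

Thus, for $R$-based algorithms with constantly many inputs, handling adaptivity takes $\Theta(w(R))$ samples. When $w(R)=\infty$, the proof gives a decision problem that is solvable with $n_0$ samples against the oblivious adversary and with no number $m\ge n_0$ of samples against the adaptive one. This is a characterization of classes of algorithms. We do not claim that each individual $f$ of large response dimension needs many samples.

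\subsection{Relation to recent work}

The closest work is \cite{BV25}, and Fact~\ref{fact:BV} is the strongest general equivalence that we know of in the literature. We use their framework, their filter, and their proof that the adaptive adversary can simulate the oblivious one. For the other direction they approximate the law of the subsample, in total variation, by a mixture of oblivious corruptions. That statement covers all algorithms at once, so it can fail for infinite degree. Our argument depends on the algorithm throughout.

Blanc, Lange, Malik and Tan \cite{BLMT22} introduced the problem and proposed subsampling. They settled additive contamination on finite domains. They also gave a domain-independent equivalence for statistical query algorithms, which are required to be correct on all approximately correct answers to their queries. VC-type distances have been used to analyze particular estimators under adaptive corruption; see \cite{ZJS22}. Recent comparisons of adversaries for specific tasks include \cite{BHMS25} for PAC learning and \cite{VPJ26} for binary hypothesis testing.

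On the negative side, \cite{CHLLN23} proved a polynomial separation for Gaussian mean testing. Lechner, Bie and Kamath \cite{LBK25} proved an infinite separation, under additive contamination, for learning a particular class of distributions. Our lower bounds borrow from \cite{BLMT22,LBK25} the idea of a special point that describes the rest of the sample. Theorem~\ref{thm:char} shows that this can be carried out with any relation of infinite VC dimension, and that no other relation allows an infinite separation.

\section{Instantiating common adversaries}\label{sec:models}

\paragraph{Strong, subtractive and additive contamination.} We use the encodings of \cite{BV25}, in which $\varnothing$ is a special element of the domain. All the following costs are for $x\ne y$.
\begin{itemize}
\item Strong contamination at rate $\eta$ has $\rho(x,y)=1/\eta$. The adaptive adversary replaces up to $\lfloor\eta m\rfloor$ points, and the oblivious one moves $\cD$ by at most $\eta$ in total variation. Here $g^\lambda(x)=\max\{g(x),\sup g-\lambda/\eta\}$.
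\item Subtractive contamination has $\rho(x,\varnothing)=1/\eta$, and all other costs are infinite. Here $g^\lambda(x)=\max\{g(x),g(\varnothing)-\lambda/\eta\}$.
\item Additive contamination has $\rho(\varnothing,y)=0$, and all other costs are infinite. The rate is the mass that $\cD$ puts on $\varnothing$. Here $g^\lambda(\varnothing)=\sup g$, and $g^\lambda=g$ elsewhere.
\end{itemize}
In each case there is a fixed function $\chi:X\to\zo$ such that, for all $g$ and $\lambda$,
\begin{equation}\label{eq:standard}
g^\lambda=\max\{g,\ b\chi\}\qquad\text{for some }b\in[0,1].
\end{equation}

\paragraph{Geometric adversaries.} On $\R^k$, Wasserstein perturbations of radius $r$ and order $p\in\{1,2\}$ have cost $(\|x-y\|_2/r)^p$. Bounded perturbations have cost $0$ if $\|x-y\|_2\le r$, and $\infty$ otherwise. Label noise in regression has cost $1/\eta$ for changing the last coordinate, and $\infty$ for changing any other. Each of these has infinite degree and complexity $O(1)$, so Theorem~\ref{thm:real} applies.

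\medskip
For general cost functions, the slice dimension cannot replace the response dimension.

\begin{example}
Let $X$ consist of the elements and the $m$-element subsets of $[2m]$. An element can be changed for free into any subset containing it, and no other change is allowed. Let $f(y_1,y_2)=1$ if and only if $y_1$ and $y_2$ are the same subset. This has slice dimension $1$. For $\cD=\Unif([2m])$, the adaptive adversary turns all $m$ points into a single subset, and so has value $1$. An oblivious corruption gives each subset mass at most $1/2$, and so has value at most $1/2$.
\end{example}

\section{Technical overview}

For a class $\cH$ of bounded functions and $S\in X^m$, define the Rademacher complexity
\[
\Rad(\cH,S):=\Ex_{\bsigma\sim\Unif(\{\pm1\}^m)}\Big[\sup_{\phi\in\cH}\frac1m\sum_{a\in[m]}\bsigma_a\phi(S_a)\Big].
\]
Let $\RR_m(f,\rho):=\sup_{\cP}\sup_{S\in X^m}\Rad(\cB(\cP),S)$. All our upper bounds come from one inequality.

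\begin{lemma}[The gain from adaptivity]\label{lem:main}
For all $\rho$, $\cD$, $f:X^n\to[0,1]$ and $m\ge n$,
\[
\Ad(f\circ\sub,\cD)\ \le\ \Ob(f,\cD)+2n\cdot\RR_m(f,\rho)+\frac{n^2}{2m}.
\]
\end{lemma}

\subsection{A hybrid argument and its limits}

Let $S'$ be the corrupted sample. Suppose that some $\mu\in\cC(\cD)$ gave every slice of $f$ the same mean as $\Unif(S')$ does, up to $\eps/n$. Replacing the $n$ inputs one at a time would then show that $\mu$ is almost as good for the adversary as $\Unif(S')$.

Such a $\mu$ need not exist, even if no corruption is allowed. Let $\cD$ be uniform on $[0,1]$, let the domain also contain all finite subsets of $[0,1]$, and let $f(y,z)$ test whether $y\in z$. The slice in which $z$ is the sample itself separates the sample from $\cD$ perfectly. This slice should be irrelevant, because the adversary cannot produce $z$. We need an argument that looks only at what the adversary can produce, even though this depends on the sample.

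\subsection{Our approach: Replacing the sample gradually}

We start from $\mu=\Unif(S')$. At each step we remove a small amount of $\Unif(S')$ from $\mu$ and put an oblivious corruption in its place. At the end $\mu$ is a mixture of oblivious corruptions, and so is itself one. To first order, a step affects the acceptance probability only through the mean of the single function $g_\mu$. We insert the oblivious corruption that maximizes this mean. This is a Frank--Wolfe step \cite{FW56}, and is also in the spirit of the greedy analysis of dense constraint satisfaction in \cite{MS08}.

By duality, the loss in a step is controlled by the difference between the means of a response $g_\mu^\lambda$ on the \emph{clean} sample and on $\cD$. The same use of duality, for a fixed class of losses, appears in distributionally robust learning \cite{LR18}. Here the response depends on the sample. However, $\mu$ is always a corruption of a mixture of $\cD$ and the clean sample. If we exchange points between that sample and an independent copy, all the resulting responses lie in one class $\cB(\cP)$. Symmetrization therefore applies, as it does for other sample-dependent classes \cite{FGKLMS19}.

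To bound the response dimension, we approximate $g_\mu$ by an average of a few random slices, as in the margin analysis of voting classifiers \cite{SFBL98}. For finite degree, these slices carry little information. Over the reals, they are described by few parameters.

\section{Preliminaries}

\paragraph{Notation and measurability.} Random variables are in boldface, and $\mu[g]:=\int g\,d\mu$, also when $\mu$ is a signed measure. All spaces are standard Borel, and all costs, algorithms, tests and relations are Borel. The supremum of a Borel function over the sections of a Borel set is universally measurable. It is attained, up to any given $\delta>0$, by a universally measurable selector, and universally measurable maps are closed under composition \cite[Propositions 7.44, 7.47, 7.50]{BS78}. All near-optimal choices below are made with such selectors. A member of $\cC(\cD)$ is chosen by choosing its coupling.

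\begin{fact}[The easy direction, \cite{BV25}]\label{fact:easy}
For every cost function, of any degree, and every $m\ge25n^2/\eps^2$, we have $\Ob(f,\cD)\le\Ad(f\circ\sub,\cD)+\eps$ for all $f:X^n\to[0,1]$ and all $\cD$.
\end{fact}

\paragraph{Uniform convergence.}

\begin{fact}[Contraction, \cite{LT91}]\label{fact:contraction}
If $\psi:\R\to\R$ is $1$-Lipschitz, then $\Rad(\psi\circ\cH,S)\le\Rad(\cH,S)$.
\end{fact}

\begin{fact}[VC classes, see \cite{DL01}]\label{fact:vc}
Let $\cH$ be a Borel-parameterized class of Boolean functions of VC dimension at most $V$, where $V\ge1$.
\begin{enumerate}
\item It has at most $(et/V)^V$ restrictions to any $t\ge V$ points.
\item $\Rad(\cH,S)=O(\sqrt{V/m})$ for all $S\in X^m$.
\item For every distribution $\nu$ and $\gamma\in(0,1)$, and every $r\ge CV/\gamma^2$ with $C$ an absolute constant, there is $S\in X^r$ with $|\Unif(S)[\phi]-\nu[\phi]|\le\gamma$ for all $\phi\in\cH$.
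\end{enumerate}
\end{fact}

\begin{fact}[Chaining and shattering]\label{fact:chain}
Let $\cH$ take values in $[0,1]$, let $S\in X^m$, and let $N(u)$ be the covering number of $\cH$ at radius $u$ in $L_2(\Unif(S))$. There is an absolute constant $c_0>0$ such that, for all $u_0,u\in(0,1)$,
\[
\Rad(\cH,S)=O\Big(u_0+\frac1{\sqrt m}\int_{u_0}^1\sqrt{\ln N(u)}\,du\Big),
\qquad
\ln N(u)=O\big(\fat_{c_0u}(\cH)\ln(2/u)\big).
\]
The first bound is the truncated form of Dudley's integral \cite{SST10}. The second is \cite[Theorem~1]{MV03}.
\end{fact}

\paragraph{Real algebraic geometry.}

\begin{fact}\label{fact:algebra}
Let $W\subseteq\R^{\ell_1}\times\R^{\ell_2}$ have complexity at most $\tau$.
\begin{enumerate}
\item The family of sections $\{x:(u,x)\in W\}$, indexed by $u\in\R^{\ell_1}$, has VC dimension $O(\ell_1\tau)$ \cite{GJ95}.
\item The projection of $W$ to $\R^{\ell_1}$ has complexity $O((\ell_1+\ell_2)^2\tau)$ \cite{Ren92}.
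\end{enumerate}
\end{fact}

\section{Bounding the gain from adaptivity: Proof of Lemma~\ref{lem:main}}

We first express the best corruption for a single statistic in terms of responses. We then show that responses generalize even when they depend on the sample. Finally we carry out the gradual replacement.

\subsection{The best corruption for a single statistic}

For Borel $g:X\to[0,1]$, let $\val(\cD,g):=\sup_{\beta\in\cC(\cD)}\beta[g]$. The following duality is known \cite{BM19}. We include a proof by concavity, along the lines of \cite{ZYG22}, to cover costs that are infinite or discontinuous.

\begin{proposition}\label{prop:dual}
We have $\val(\cD,g)=\inf_{\lambda\in\Q_{>0}}\{\lambda+\cD[g^\lambda]\}$. Consequently, for all distributions $\cE$ and $\cD$,
\[
\val(\cE,g)-\val(\cD,g)\le\sup_{\lambda\in\Q_{>0}}(\cE-\cD)[g^\lambda].
\]
\end{proposition}

\begin{proof}
For all $x$ and $y$ we have $g(y)\le g^\lambda(x)+\lambda\rho(x,y)$. Averaging over a coupling of cost at most $1$ gives $\val(\cD,g)\le\lambda+\cD[g^\lambda]$.

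For the other inequality, let $G(b)$ be the supremum of $\Ex[g(\bm y)]$ over all couplings with $\bm x\sim\cD$ and $\Ex[\rho(\bm x,\bm y)]\le b$. The function $G:[0,\infty)\to[0,1]$ is nondecreasing, and it is concave because couplings can be mixed. Hence there is $\lambda_0\ge0$ with $G(b)\le G(1)+\lambda_0(b-1)$ for all $b\ge0$.

Fix a rational $\lambda>\lambda_0$ and $\delta>0$. Choose $y(x)$ so that
\[
g(y(x))-\lambda\rho(x,y(x))\ge g^\lambda(x)-\delta .
\]
Since $g^\lambda\ge0$, this forces $\rho(x,y(x))\le(1+\delta)/\lambda$. So $b:=\Ex_{\bm x\sim\cD}[\rho(\bm x,y(\bm x))]$ is finite, and
\[
\cD[g^\lambda]-\delta\le G(b)-\lambda b\le G(1)-\lambda_0 .
\]
Thus $\lambda+\cD[g^\lambda]\le\val(\cD,g)+(\lambda-\lambda_0)+\delta$. Let $\delta\to0$ and $\lambda\to\lambda_0$. The second statement holds because a difference of infima is at most the supremum of the differences.
\end{proof}

\subsection{Responses that depend on the sample}

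\begin{proposition}\label{prop:sym}
Fix $s\in[0,1]$. Let $S\mapsto\mu(S)$ be a universally measurable map with
\[
\mu(S)\in\cC\big((1-s)\Unif(S)+s\cD\big)\qquad\text{for all }S\in X^m .
\]
Write $\phi_{S,\lambda}:=g_{\mu(S)}^\lambda$. Then
\[
\Ex_{\bS\sim\cD^m}\Big[\sup_{\lambda\in\Q_{>0}}(\Unif(\bS)-\cD)[\phi_{\bS,\lambda}]\Big]\le2\RR_m(f,\rho).
\]
\end{proposition}

\begin{proof}
Let $\tilde\bS$ be an independent copy of $\bS$. By Jensen's inequality, the left side is at most
\begin{equation}\label{eq:ghost}
\Ex_{\bS,\tilde\bS}\Big[\sup_\lambda\frac1m\sum_a\big(\phi_{\bS,\lambda}(\bS_a)-\phi_{\bS,\lambda}(\tilde\bS_a)\big)\Big].
\end{equation}
For $\sigma\in\{\pm1\}^m$, let $S^\sigma$ have $a$th entry $S_a$ if $\sigma_a=1$, and $\tilde S_a$ otherwise. Exchanging $\bS_a$ and $\tilde\bS_a$ wherever $\sigma_a=-1$ preserves the joint distribution of the two samples. Averaging over $\sigma$ shows that \eqref{eq:ghost} equals
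\[
\Ex_{\bS,\tilde\bS}\ \Ex_{\bsigma}\Big[\sup_\lambda\frac1m\sum_a\bsigma_a\big(\phi_{\bS^{\bsigma},\lambda}(\bS_a)-\phi_{\bS^{\bsigma},\lambda}(\tilde\bS_a)\big)\Big].
\]
Fix $S$ and $\tilde S$, and set $\cP:=\frac13(\cD+\Unif(S)+\Unif(\tilde S))$. For every $\sigma$ we have $\Unif(S^\sigma)\le\Unif(S)+\Unif(\tilde S)$, and therefore
\[
(1-s)\Unif(S^\sigma)+s\cD\le3\cP .
\]
So every $\phi_{S^\sigma,\lambda}$ belongs to $\cB(\cP)$, a class that does not depend on $\sigma$. Since $-\bsigma$ is also uniform, the inner expectation is at most $\Rad(\cB(\cP),S)+\Rad(\cB(\cP),\tilde S)\le2\RR_m(f,\rho)$.
\end{proof}

\subsection{The gradual replacement}

Let $F(\mu):=\Ex_{\bm z\sim\mu^n}[f(\bm z)]$.

\begin{proposition}\label{prop:taylor}
Let $\mu,\beta,\beta'$ and $\mu':=\mu+h(\beta-\beta')$ be distributions, where $h\in[0,1]$. Then
\[
\big|F(\mu')-F(\mu)-nh\,(\beta-\beta')[g_\mu]\big|\le3^nh^2 .
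\]
\end{proposition}

\begin{proof}
Expand the product measure $(\mu+h(\beta-\beta'))^n$ into $2^n$ terms and integrate $f$. The term with no factor $h(\beta-\beta')$ gives $F(\mu)$. The $n$ terms with one such factor together give $nh(\beta-\beta')[g_\mu]$. A term with $j\ge2$ such factors contributes at most $(2h)^j\le2^jh^2$ in absolute value, and $\sum_j\binom nj2^j=3^n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Fix an integer $J\ge1$ and let $h:=1/J$. For each $S\in X^m$, choose $S'\in\cC(S)$ that maximizes $f\circ\sub$ up to an additive $h$. Set $\mu_0:=\Unif(S')$. Coupling $S_a$ with $S'_a$ for a uniform index $a$ shows that $\mu_0\in\cC(\Unif(S))$. Among $n$ independent uniform indices in $[m]$, a repetition occurs with probability at most $n^2/(2m)$. Conditioned on no repetition, they are a sample without replacement. Therefore
\begin{equation}\label{eq:start}
\Ad(f\circ\sub,\cD)\le\Ex_{\bS}[F(\mu_0)]+\frac{n^2}{2m}+h .
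\end{equation}

For $j=0,\dots,J-1$, choose $\beta_j\in\cC(\cD)$ with $\beta_j[g_{\mu_j}]\ge\val(\cD,g_{\mu_j})-h$, and set
\[
\mu_{j+1}:=\mu_j+h(\beta_j-\mu_0).
\]
Then $\mu_j=(1-jh)\mu_0+h\sum_{l<j}\beta_l$ is a distribution. Mixing the corresponding couplings gives
\begin{equation}\label{eq:invariant}
\mu_j\in\cC\big((1-jh)\Unif(S)+jh\,\cD\big).
\end{equation}
In particular $\mu_J\in\cC(\cD)$, so $F(\mu_J)\le\Ob(f,\cD)$.

Let $\Gamma_j(S):=\sup_{\lambda\in\Q_{>0}}(\Unif(S)-\cD)[g_{\mu_j}^\lambda]$. The loss in step $j$ satisfies
\begin{align*}
F(\mu_j)-F(\mu_{j+1})
&\le nh\,(\mu_0-\beta_j)[g_{\mu_j}]+3^nh^2
&&\text{(Proposition~\ref{prop:taylor})}\\
&\le nh\big(\val(\Unif(S),g_{\mu_j})-\val(\cD,g_{\mu_j})+h\big)+3^nh^2
&&\text{($\mu_0\in\cC(\Unif(S))$)}\\
&\le nh\,\Gamma_j(S)+(n+3^n)h^2 .
&&\text{(Proposition~\ref{prop:dual})}
\end{align*}
By \eqref{eq:invariant} and Proposition~\ref{prop:sym}, $\Ex[\Gamma_j(\bS)]\le2\RR_m(f,\rho)$ for each $j$. Summing over the $J$ steps gives
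\[
\Ex_{\bS}[F(\mu_0)]\le\Ob(f,\cD)+2n\cdot\RR_m(f,\rho)+(n+3^n)h .
\]
Combine this with \eqref{eq:start} and let $J\to\infty$.
\end{proof}

\section{Bounding the complexity of the responses}

This section has one lemma for each of Theorems~\ref{thm:degree}, \ref{thm:real} and~\ref{thm:vc}. Let $Y_x:=\{y:\rho(x,y)<\infty\}$. From Definition~\ref{def:response}, any $g,\hat g:X\to[0,1]$ satisfy
\begin{equation}\label{eq:lipschitz}
|g^\lambda(x)-\hat g^\lambda(x)|\le\sup_{y\in Y_x}|g(y)-\hat g(y)| .
\end{equation}
Responses take values in $[0,1]$, so $\fat_\gamma(\cB(\cP))=0$ for $\gamma>1/2$. We assume $\gamma\le1/2$ from now on.

\subsection{Cost functions of finite degree}

\begin{lemma}\label{lem:degree}
If $\rho$ has degree at most $d$, where $d\ge2$, then $\fat_\gamma(\cB(\cP))=O(n(\ln d)^2/\gamma^2)$ for all $f$ and $\cP$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of a uniform element of $Y_{\bm x}$, where $\bm x\sim\cP$. (This is well defined by the Lusin--Novikov theorem.) If $\mu\in\cC(\cE)$ and $\cE\le3\cP$, then every event $B$ satisfies
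\begin{equation}\label{eq:dominate}
\mu(B)\le\Pr_{\bm x\sim\cE}[Y_{\bm x}\cap B\ne\emptyset]\le3\Pr_{\bm x\sim\cP}[Y_{\bm x}\cap B\ne\emptyset]\le3d\cdot\nu(B).
\end{equation}

Suppose that $x_1,\dots,x_t$ are $\gamma$-shattered with thresholds $\theta_1,\dots,\theta_t$. For each pattern $\sigma$, let $\mu_\sigma$ and $\lambda_\sigma$ define a response that realizes it. Set $r:=\lceil\ln(16d)/(2\gamma^2)\rceil$. Draw $\bsigma$ uniformly from $\{\pm1\}^t$. Given $\bsigma$, let $\bm Z$ consist of $r$ independent pairs $(\bm i_j,\bm z_j)\sim\Unif([n])\times\mu_{\bsigma}^n$. Define
\[
\hat{\bm g}(y):=\frac1r\sum_{j\in[r]}f(\bm z_j^{\bm i_j\to y}),
\qquad
\hat{\bsigma}_a:=\begin{cases}+1&\text{if }\hat{\bm g}^{\lambda_{\bsigma}}(x_a)>\theta_a,\\-1&\text{otherwise.}\end{cases}
\]
We bound the mutual information $I(\bsigma;\hat{\bsigma})$, in nats, from both sides.

\emph{Lower bound.} Fix $a$. By Hoeffding's inequality, $|\hat{\bm g}(y)-g_{\mu_{\bsigma}}(y)|<\gamma$ for all $y\in Y_{x_a}$, except with probability $2de^{-2r\gamma^2}\le1/8$. When this holds, \eqref{eq:lipschitz} gives $\hat{\bsigma}_a=\bsigma_a$. The coordinates of $\bsigma$ are independent, so Fano's inequality gives
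\[
I(\bsigma;\hat{\bsigma})\ge\sum_aI(\bsigma_a;\hat{\bsigma}_a)\ge t\big(\ln2-H(1/8)\big)\ge0.3\,t,
\]
where $H$ is the binary entropy function.

\emph{Upper bound.} By \eqref{eq:dominate}, the law of $\bm Z$ given any value of $\bsigma$ has density at most $(3d)^{rn}$ with respect to the fixed distribution $(\Unif([n])\times\nu^n)^r$. Mutual information is at most the average KL divergence to any fixed distribution, so $I(\bsigma;\bm Z)\le rn\ln(3d)$.

Now fix $\bm Z$, which fixes $\hat{\bm g}$. Each $\hat{\bm g}^\lambda(x_a)$ is nonincreasing in $\lambda$, so the sets $\{a:\hat{\bm g}^\lambda(x_a)>\theta_a\}$ form a chain. Hence $\hat{\bsigma}$ takes at most $t+1$ values given $\bm Z$, and
\[
I(\bsigma;\hat{\bsigma})\le I(\bsigma;\bm Z)+I(\bsigma;\hat{\bsigma}\mid\bm Z)\le rn\ln(3d)+\ln(t+1).
\]

Since $\ln(t+1)\le0.1\,t+2$, the two bounds give $t\le5rn\ln(3d)+10=O(n(\ln d)^2/\gamma^2)$.
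\end{proof}

\subsection{Algorithms and cost functions over the reals}

\begin{lemma}\label{lem:real}
If $X=\R^k$ and both $f$ and $\rho$ have complexity at most $\tau$, then $\fat_\gamma(\cB(\cP))\le\poly(n,k,\tau,1/\gamma)$ for all $\cP$.
\end{lemma}

\begin{proof}
Write $f$ as the average of indicators $f_1,\dots,f_M$ of complexity at most $\tau$, where $M\le2^\tau$. For $u=(\omega,i,z)\in\R^{2+nk}$, let $G(y,u):=f_\omega(z^{i\to y})$ if $\omega\in[M]$ and $i\in[n]$, and let $G(y,u):=0$ otherwise. Then $G$ is the indicator of a set of complexity at most $\tau'=O(\tau+\ln n)$, and we may take $\tau'\ge\tau$. For every $\mu$ we have $g_\mu(y)=\Ex[G(y,\bm u)]$, where the law of $\bm u$ does not depend on $y$.

\emph{Step 1: every response is close to one with few parameters.} By Fact~\ref{fact:algebra}(1), the class $\{G(y,\cdot):y\in\R^k\}$ has VC dimension $O(k\tau')$. By Fact~\ref{fact:vc}(3), there is $r=O(k\tau'/\gamma^2)$ such that, for each $\mu$, some $u_1,\dots,u_r$ make
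\[
\hat g(y):=\frac1r\sum_{j\in[r]}G(y,u_j)
\]
differ from $g_\mu(y)$ by at most $\gamma/2$ for all $y$. By \eqref{eq:lipschitz}, $|\hat g^\lambda-g_\mu^\lambda|\le\gamma/2$ everywhere, for every $\lambda$.

So if $\cB(\cP)$ $\gamma$-shatters $x_1,\dots,x_t$ with thresholds $\theta_1,\dots,\theta_t$, then the pairs $(x_a,\theta_a)$ are shattered, in the usual sense, by the sets
\begin{equation}\label{eq:subgraph}
\{(x,\theta):\hat g^\lambda(x)>\theta\},\qquad\text{indexed by }(u_1,\dots,u_r,\lambda).
\end{equation}

\emph{Step 2: these sets have small VC dimension.} Let $W$ be the set of tuples $(u_1,\dots,u_r,\lambda,x,\theta,y,b)$ with
\[
\rho(x,y)\le b\qquad\text{and}\qquad\frac1r\sum_jG(y,u_j)-\lambda b>\theta .
\]
It lies in a space of dimension $\ell=O(rnk)$. Membership in $W$ is determined by the conditions defining $\rho$, by $r$ copies of the conditions defining $G$, and by the $r+1$ quadratic conditions $q/r-\lambda b>\theta$ for $q=0,\dots,r$. So $W$ has complexity $O(\tau'+\ln r)$.

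Project away $(y,b)$. For $\lambda>0$, the sections of the projection are exactly the sets \eqref{eq:subgraph}. By the two parts of Fact~\ref{fact:algebra}, their VC dimension is $O(\ell^3(\tau'+\ln r))$, and this bounds $t$.
\end{proof}

\subsection{Strong, additive and subtractive contamination}

\begin{lemma}\label{lem:vc}
If $\rho$ satisfies \eqref{eq:standard} and $f$ has slice dimension at most $V$, where $V\ge1$, then $\RR_m(f,\rho)=O(\sqrt{V/m})$ for every $m\ge1$.
\end{lemma}

\begin{proof}
Fix $S\in X^m$. Let $\cH_1$ be the class of all the functions $g_\mu$, and let $\cH_2:=\{b\chi:b\in[0,1]\}$. For every $\sigma$ and $\mu$,
\[
\sum_a\sigma_ag_\mu(S_a)\le\Ex_{\bm\omega,\bm i}\Big[\sup_{z\in X^n}\sum_a\sigma_af_{\bm\omega}(z^{\bm i\to S_a})\Big].
\]
The right side does not depend on $\mu$. Averaging over $\sigma$ and using Fact~\ref{fact:vc}(2) gives $\Rad(\cH_1,S)=O(\sqrt{V/m})$. Also $\Rad(\cH_2,S)\le\frac1m\Ex|\sum_a\bsigma_a\chi(S_a)|\le1/\sqrt m$.

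By \eqref{eq:standard}, every response has the form $b\chi+\max\{g_\mu-b\chi,0\}$. Rademacher complexity is subadditive and is unchanged by negating a class. So Fact~\ref{fact:contraction} gives
\[
\Rad(\cB(\cP),S)\le\Rad(\cH_1,S)+2\Rad(\cH_2,S)=O(\sqrt{V/m}).\qedhere
\]
\end{proof}

\section{Assembling the upper bounds: Proof of Theorem~\ref{thm:main} and its consequences}

By Lemma~\ref{lem:main} and Fact~\ref{fact:easy}, the inequality in \eqref{eq:goal} holds for all $\cD$ as soon as
\begin{equation}\label{eq:enough}
m\ge\frac{25n^2}{\eps^2}\qquad\text{and}\qquad\RR_m(f,\rho)\le\frac{\eps}{4n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u_0:=c_1\eps/n$ for a small absolute constant $c_1\in(0,1)$, and let $c:=c_0c_1$. For $u\ge u_0$ we have $c_0u\ge c\eps/n$, so $\fat_{c_0u}(\cB(\cP))\le\Delta/(c_0u)^2$ for every $\cP$. Fact~\ref{fact:chain} gives
\[
\RR_m(f,\rho)=O\Big(u_0+\sqrt{\frac\Delta m}\int_{u_0}^1\frac{\sqrt{\ln(2/u)}}{u}\,du\Big)
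=O\Big(u_0+\sqrt{\frac\Delta m}\,\ln^{3/2}\frac2{u_0}\Big),
\]
with a constant that does not depend on $c_1$. Choose $c_1$ so that the first term contributes at most $\eps/(8n)$. If $m\ge Cn^2\Delta\ln^3(2n/\eps)/\eps^2$ for a large absolute constant $C$, the second term also contributes at most $\eps/(8n)$. Since $\Delta\ge1$, both conditions in \eqref{eq:enough} hold.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:degree} and~\ref{thm:real}]
Lemma~\ref{lem:degree} gives $\rdim_\alpha(f,\rho)=O(n(\ln d)^2)$. Lemma~\ref{lem:real} gives $\rdim_\alpha(f,\rho)\le\poly(n,k,\tau,1/\alpha)$. In both cases, apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
By Lemma~\ref{lem:vc}, \eqref{eq:enough} holds for $m\ge Cn^2V/\eps^2$. If $\cB(\cP)$ $\gamma$-shatters $t$ points, then its Rademacher complexity on those points is at least $\gamma$. So Lemma~\ref{lem:vc} also gives $\gamma^2t=O(V)$.
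\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}(1)]
Let $q:=nk$ and $w:=\max\{w(R),1\}$, and assume that $w$ is finite. Fix a test, the coins, a position $i$, and points $y_1,\dots,y_t\in U^k$ with $t\ge w$. The restriction to these points of the slice indexed by $z$ is determined by two pieces of data. The first is the values of $R$ among the coordinates of $z$, for which there are at most $2^{q^2}$ possibilities. The second is, for each coordinate $u$ of $z$, the restrictions of $R(u,\cdot)$ and $R(\cdot,u)$ to the $kt$ coordinates of $y_1,\dots,y_t$. By Fact~\ref{fact:vc}(1), there are at most $(ekt/w)^{2qw}$ possibilities for these.

If the points are shattered, it follows that $t\le q^2+2qw\log_2(eqt/w)$. Then either $t\le2q^2$, or $t/w\le4q\log_2(eqt/w)$ and so $t/w=O(q\ln(2q))$. Hence the slice dimension is $O(q^2+q\,w(R)\ln(2q))$ for every test, and Theorem~\ref{thm:vc} applies.
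\end{proof}

\section{Lower bounds}

\subsection{Proof of Theorem~\ref{thm:tight}}

Let $\eta:=1/4$. The domain consists of the \emph{items} $[v]\times\{\pm1\}$, the \emph{keys} $\{\pm1\}^v$, and one further point $\bot$. A key $s$ \emph{forbids} the items $(a,-s_a)$ for $a\in[v]$. Let $f(y_1,\dots,y_n)=1$ if and only if $y_1$ is a key that forbids none of $y_2,\dots,y_n$.

A slice at position $1$ is either zero or the indicator of a subcube of keys. A slice at any other position is either zero or determined by one key. So there are at most $3^v+1\le4^v$ slices at each position, and the slice dimension is at most $2v$.

Given $m\ge n$, set
\[
t:=\min\{v,\lfloor m/2\rfloor\},\qquad
\delta:=\frac1{20}\sqrt{\frac tm},\qquad
\xi:=\min\{1,(n-1)\delta\}.
\]
Note that $t\ge10^4$ and $\delta m\ge1$. Let $\cD$ put mass $(\eta+\delta)/t$ on each of the $2t$ items $(a,\pm1)$ with $a\le t$, and its remaining mass on $\bot$. We show that the gap is at least $\xi/16$. This proves the theorem, since either $t=v$, or $t\ge m/3$ and then $\xi=1$.

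\paragraph{The oblivious adversary.} Under $\cD$ the keys have mass $0$, and each key forbids mass $\eta+\delta$. After corruption, the keys have mass at most $\eta$, and each key forbids mass at least $\delta$. Hence
\begin{equation}\label{eq:ob-low}
\Ob(f,\cD)\le\eta(1-\delta)^{n-1}\le\eta e^{-\xi}\le\eta-\xi/8 .
\end{equation}

\paragraph{The adaptive adversary.} Let $\bm N_a^+$ and $\bm N_a^-$ count the items $(a,+1)$ and $(a,-1)$ in the clean sample. The adversary picks a key that agrees with the majority sign for each $a\le t$. This key forbids
\[
\bm K:=\sum_{a\le t}\min\{\bm N_a^+,\bm N_a^-\}
\]
sample points. The adversary overwrites exactly $\lfloor\eta m\rfloor$ points with this key, starting with the forbidden ones. The number of forbidden points that remain is $\bm L:=\max\{\bm K-\lfloor\eta m\rfloor,0\}$.

We first bound $\Ex[\bm K]$. The difference $\bm Z:=\bm N_a^+-\bm N_a^-$ is a sum of $m$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $q:=2m(\eta+\delta)/t\ge m/(2t)\ge1$, and $\Ex[\bm Z^4]\le q+3q^2\le4q^2$. H\"older's inequality gives $\Ex|\bm Z|\ge q^{3/2}/\Ex[\bm Z^4]^{1/2}\ge\sqrt q/2$. Since $\min\{x,y\}=(x+y-|x-y|)/2$,
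\[
\Ex[\bm K]\le(\eta+\delta)m-\frac{\sqrt{tm}}{4\sqrt2}\le\eta m-2\delta m\le\lfloor\eta m\rfloor-\delta m .
\]
Thus $\bm L\le\max\{\bm K-\Ex[\bm K]-\delta m,0\}$. Changing one sample point changes $\bm K$ by at most $1$, so $\mathrm{Var}[\bm K]\le m$ by the Efron--Stein inequality. Chebyshev's inequality and the bound $\max\{x-b,0\}\le x^2/b$, valid for $b>0$, give
\[
\Pr[\bm L>0]\le\frac1{\delta^2m}=\frac{400}t,
\qquad
\Ex[\bm L]\le\frac1\delta=\frac{400\,\delta m}t .
\]

For every clean sample, the first subsampled point is the key with probability $\lfloor\eta m\rfloor/m$. Given that it is, $f$ rejects only if one of the other $n-1$ points is forbidden. This has probability at most
\[
\min\Big\{\Pr[\bm L>0],\ \frac{n-1}{m-1}\Ex[\bm L]\Big\}\le\frac{800\,\xi}t .
\]
Using $1/m=400\delta^2/t\le400\xi/t$, we conclude that
\[
\Ad(f\circ\sub,\cD)\ge\eta-\frac1m-\frac{200\,\xi}t\ge\eta-\frac{600\,\xi}t\ge\eta-\frac\xi{16}.
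\]
Together with \eqref{eq:ob-low}, this gives a gap of at least $\xi/16$. \qed

\subsection{Proof of Theorem~\ref{thm:char}(2)}

After transposing $R$ if necessary, we may assume that $\{R(\cdot,u)\}_u$ has VC dimension $w(R)$. For points $x=(x^1,x^2)$ and $y=(y^1,y^2)$ of $U^2$, say that $y$ \emph{endorses} $x$ if
\[
R(x^1,y^1)=1\qquad\text{and}\qquad R(x^2,y^1)=0 .
\]
The algorithm $A$ takes $n=n_0$ points. It accepts if one of them endorses at least $0.7(n-1)$ of the others. It is $R$-based.

Fix $m$ with $n_0\le m\le w(R)/20000$, and let $t:=10^4m$. Take $2t$ elements $u_1,u_1',\dots,u_t,u_t'$ shattered by $\{R(\cdot,u)\}_u$, and define
\[
p(a,+1):=(u_a,u_a'),\qquad p(a,-1):=(u_a',u_a).
\]
No point endorses both $p(a,+1)$ and $p(a,-1)$. By shattering, for each $s\in\{\pm1\}^t$ some point $q_s$ endorses $p(a,s_a)$ for all $a$. Let $\cD_0$ be uniform on the $2t$ points $p(a,\pm1)$. Let $\cD_s$ output $q_s$ with probability $0.075$, and otherwise output $p(\bm a,s_{\bm a})$ for a uniform $\bm a\in[t]$. The decision problem is to reject $\cD_0$ and accept every $\cD_s$.

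\paragraph{$A$ solves the problem against the oblivious adversary.} In a corruption of $\cD_0$, every point endorses mass at most $0.5+0.05$. By Hoeffding's inequality and a union bound, $A$ accepts with probability at most $ne^{-2(0.15)^2(n-1)}$.

In a corruption of $\cD_s$, the point $q_s$ has mass at least $0.025$ and endorses mass at least $0.875$. So $A$ rejects with probability at most $0.975^n+ne^{-2(0.175)^2(n-1)}$. For a large enough constant $n_0$, we obtain
\begin{equation}\label{eq:ob-solves}
\Ob(A,\cD_0)\le0.01\qquad\text{and}\qquad\Ob(1-A,\cD_s)\le0.01\quad\text{for all }s .
\end{equation}

\paragraph{No algorithm solves it against the adaptive adversary.} Draw $\bm s\in\{\pm1\}^t$ and $\bm a_1,\dots,\bm a_m\in[t]$ uniformly and independently. We build two samples.
\begin{itemize}
\item If $\bm a_j$ has not occurred earlier, let $\bS_j:=p(\bm a_j,\bm s_{\bm a_j})$. Otherwise let $\bS_j:=p(\bm a_j,\bm b_j)$ for a fresh uniform sign $\bm b_j$.
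\item Independently for each $j$, let $\tilde\bS_j:=q_{\bm s}$ with probability $0.075$, and otherwise let $\tilde\bS_j:=p(\bm a_j,\bm s_{\bm a_j})$.
\end{itemize}
The first sample uses each coordinate of $\bm s$ at most once, so $\bS\sim\cD_0^m$. Given $\bm s$, the second has distribution $\cD_{\bm s}^m$.

The samples can differ only at positions where $q_{\bm s}$ was chosen or where $\bm a_j$ is a repeat. For large $n_0$, Hoeffding's inequality shows that there are at most $0.08m$ positions of the first kind, except with probability $0.01$. The expected number of repeats is at most $m^2/t=m/10^4$. By Markov's inequality there are at most $0.01m$ repeats, except with probability $0.01$.

So with probability at least $0.98$, the samples differ in at most $0.09m\le2\lfloor m/20\rfloor$ positions. In that case they have a common corruption, obtained by copying half of those positions from each sample. Let $f'$ be the acceptance probability of any algorithm $A'$ on $m$ points. Whenever a common corruption exists,
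\[
\sup_{S'\in\cC(\bS)}f'(S')+\sup_{S'\in\cC(\tilde\bS)}\big(1-f'(S')\big)\ge1 .
\]
Taking expectations gives
\[
\Ad(f',\cD_0)+\Ex_{\bm s}\big[\Ad(1-f',\cD_{\bm s})\big]\ge0.98 .
\]
Hence $\Ad(f',\cD_0)\ge0.49$, or $\Ad(1-f',\cD_s)\ge0.49$ for some $s$. By \eqref{eq:ob-solves}, $A$ and $A'$ are not $0.4$-equivalent. \qed

\begin{remark}[Limits of Theorem~\ref{thm:real}]\label{rem:floor}
On $U=\R$, let $R(u,u')$ be the parity of $\lfloor uu'\rfloor$. For a positive integer $u'$, the value $R(2^{-j},u')$ is the $j$th bit of $u'$, so $w(R)=\infty$. Theorem~\ref{thm:real} therefore does not extend to programs with a unit-cost floor instruction, whatever transformation replaces subsampling. Nor does it extend to arbitrary tests of real-valued outputs, since the algorithm above can be used as a test of the identity map.
\end{remark}

\end{document}
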